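# ON HOLLOW SETS OF MINIMIZERS AND THE KLEE–SAINT RAYMOND CHARACTERIZATION OF CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a set *hollow* if it is compact, finite-dimensional and nonconvex, and contains the relative boundary of its convex hull. Let $f$ be a proper norm lower semicontinuous function on a Banach space with the Radon–Nikodým property, such that $\operatorname{dom} f^*$ has nonempty norm interior. We prove that $f^{**}$ is the weak lower semicontinuous hull of $\sigma_{\operatorname{dom} f^*}\Box f$ unless some linear perturbation of $f$ has a hollow set of minimizers. Neither compactness nor existence of minimizers is assumed. No hollow set can be left out of this test, and the statement fails in every Banach space without the Radon–Nikodým property. For weakly lower semicontinuous epi-pointed functions on locally convex spaces, a version in terms of finite-dimensional projections strengthens the theorem of Correa, Hantoute, and Pérez-Aros.

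**Key words.** convexity, epi-pointed functions, biconjugate function, linear perturbations, Radon–Nikodým property

**AMS subject classifications.** 26B25, 46B22, 52A41

## 1. Introduction.

The nonconvex function $(|x|^2-1)^2$ on $\mathbb R^k$ is minimized on a sphere, while each of its nonzero linear perturbations has a single minimizer. Thus a failure of convexity may be visible in only one perturbation. Saint Raymond [15], extending Klee's theorem on weakly closed Chebyshev sets [9], proved that in a Banach space it is always visible when the perturbed functions are weakly inf-compact. Correa, Hantoute, and Pérez-Aros generalized his result as follows.

**THEOREM 1** (see [8, Theorem 8]). *Let $f$ be a weakly lower semicontinuous (lsc) epi-pointed function on a locally convex space. If $\operatorname{argmin}\{f-y\}$ is convex for every $y$ in a convex dense subset $D$ of $\operatorname{dom} f^*$, then $f^{**}=\sigma_{\operatorname{dom} f^*}\Box f$.*

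The case of unique minimizers is studied by Volle and Hiriart-Urruty [19] and by Ruf and Schmidt [14]. Tsar'kov [18] and Ricceri [13] find perturbations with two minimizers in prescribed convex dense sets. These results rest on compactness of sublevel sets. By the James-type theorems in [16], [11], relative weak compactness is also implicit in assuming that all perturbations attain their infimum. In approximation theory, acyclicity of the sets of nearest points is a classical substitute for uniqueness, again under compactness; see [1].

In this work we determine which sets of minimizers have to be excluded, and in which Banach spaces compactness can be dropped. Suppose that $X$ has the Radon–Nikodým property (RNP), that $f$ is proper and norm lsc, and that $\operatorname{dom} f^*$ has nonempty norm interior. Our main result, Theorem 14, shows that

$$f^{**}=\overline{\sigma_{\operatorname{dom} f^*}\Box f}\tag{1}$$

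holds if and only if there is no $y\in\operatorname{int}(\operatorname{dom} f^*)$ for which $f-y$ is well posed and has a hollow set of minimizers. The bar denotes the weak lsc hull. In particular, nothing is required of sets of minimizers that are empty, noncompact, or infinite-dimensional. The theorem also covers norm lsc epi-pointed functions on arbitrary Banach spaces, and the bar can be removed if such a function is weakly lsc.

The result is sharp in two respects. Every hollow set must be excluded (Corollary 17), and the resulting criterion for convexity characterizes the RNP (Theorem 19). In a Hilbert space, it shows that every nonconvex weakly closed set admits a point whose nearest points form exactly a finite-dimensional round sphere (Corollary 18).

Theorem 14 tests all interior points of $\operatorname{dom} f^*$, and a convex dense subset would not suffice (Example 12). In the full setting of Theorem 1, with an arbitrary convex dense $D$, we prove that it is enough to exclude sets that are hollow in projection (Theorem 11).

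In finite dimensions, a hollow set of minimizers can be obtained from Asplund's theorem that $k$-extreme points are limits of $k$-exposed points [2]: one considers a face of $\operatorname{epi} f^{**}$ of least dimension on which $f$ and $f^{**}$ differ. Proposition 9 is a form of this argument that makes sense in any dimension. We combine it with Stegall's variational principle [17], applied simultaneously on countably many parallel affine subspaces. The necessity of the RNP rests on a theorem of Bourgain [5].

## 2. Notation and preliminary results.

As in [8], $(X,Y)$ is a separated dual pair of real vector spaces. Unless a norm is mentioned, $X$ carries the weak topology and $Y$ the Mackey topology. When $X$ is a Banach space we take $Y=X^*$, unless otherwise stated.

Throughout, $f:X\to\mathbb R\cup\{+\infty\}$ is proper, and so is its conjugate $f^*$. The biconjugate $f^{**}$ is defined on $X$. We write $I_A$ and $\sigma_A$ for the indicator and support functions of a set $A$, and $\Box$ for inf-convolution. We put

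$$\sigma:=\sigma_{\operatorname{dom} f^*},\qquad M_f(y):=\operatorname{argmin}\{f-y\}.$$

The weak lsc hull of $f$ is $\overline f$. The functions $f^{**}\le\overline f\le f$ have the same conjugate. The definitions give

$$f^{**}(u+r)\le f^{**}(u)+\sigma(r)\quad(u,r\in X),\qquad\text{and hence}\qquad f^{**}\le\overline{\sigma\Box f}\le\sigma\Box f.\tag{2}$$

A continuous linear map $T:X\to\mathbb R^k$ is identified with the tuple $(t_1,\dots,t_k)\in Y^k$ of its components, and $T^*e:=\sum_je_jt_j$. We call $T(A)$ a *shadow* of $A$ in $\mathbb R^k$. The Euclidean norm is $|\cdot|$.

Let $X$ be a Banach space. A proper norm lsc function that is bounded below has a *strong minimum* at $x$ if every minimizing sequence, or equivalently every minimizing net, converges to $x$ in norm. It is *well posed* if every minimizing sequence has a norm convergent subsequence. A closed bounded convex set has the RNP if each of its nonempty subsets has slices of arbitrarily small diameter. The space has the RNP if its unit ball does.

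**Definition 2.** The function $f$ is *epi-pointed* [4], [8] if $f^*$ is finite and Mackey continuous at some point. If $X$ is a Banach space, $f$ is *RN-pointed* if $\operatorname{dom} f^*$ has nonempty norm interior and all the sets

$$C_r:=\{x\in X:\|x\|\le r,\ f^{**}(x)\le r\},\qquad r>0,$$

have the RNP.

We write $\Omega$ for the interior of $\operatorname{dom} f^*$. It is taken in the Mackey topology in statements about epi-pointed functions, and in the norm topology in statements about RN-pointed functions. In both cases $f^*$ is continuous on $\Omega$, and $\sigma=\sigma_\Omega$. In the second case, local boundedness of $f^*$ gives, for each $y_0\in\Omega$, constants $\delta>0$ and $c$ such that

$$f^{**}-z\ge\delta\|\cdot\|-c\qquad\text{whenever }\|z-y_0\|\le\delta.\tag{3}$$

**Definition 3.** A set $H$ is *hollow of dimension $k$* if it is compact and nonconvex, its affine hull has finite dimension $k$, and it contains the relative boundary of $\operatorname{co}H$.

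A weakly compact set is *hollow in projection* if, for some $k\ge1$, it has a nonconvex shadow in $\mathbb R^k$ and all its nonconvex shadows in $\mathbb R^k$ are hollow of dimension $k$.

A hollow set retracts radially onto a topological sphere, so it is never contractible or acyclic. Many other sets also fail to be hollow, such as a torus, or a finite set not contained in a line. A half-circle is nonconvex, but it is neither hollow nor hollow in projection.

We use the following facts from Banach space theory.

**Lemma 4.**

(a) (See [6].) *Weakly compact convex subsets of a Banach space have the RNP. A Banach space without the RNP has a separable closed subspace without the RNP.*

(b) (Stegall [17]; see also [12, Chapter 5].) *Let $C$ be a nonempty closed bounded convex set with the RNP in a Banach space $X$. Let $h:C\to\mathbb R$ be norm lsc and bounded below. Then $h-v$ has a strong minimum on $C$ for some $v\in X^*$ of arbitrarily small norm.*

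(c) (Bourgain [5].) *A Banach space without the RNP contains a nonempty bounded weakly closed set $A$ without extreme points. In particular, no point of $A$ is extreme in $\overline{\operatorname{co}}A$.*

The next lemma is known; compare [7] and [8, Proposition 5]. We prove it in the form needed below.

**Lemma 5.** *Let $f$ be weakly lsc and epi-pointed, and let $y\in\Omega$.*

(a) *The function $f-y$ is weakly inf-compact. Hence $M_f(y)$ is nonempty and weakly compact.*

(b) *Suppose that $y_i\to y$, that $T_i\to T$ in $Y^k$, and that $x_i\in M_f(y_i)$. Then, along a subnet, $x_i\to x\in M_f(y)$ and $T_ix_i\to Tx$.*

(c) *We have $(f^*)'(y;v)=\max_{x\in M_f(y)}\langle v,x\rangle$ for all $v\in Y$. Consequently, if $h:=f^*(z+T^*\cdot)$ and $y=z+T^*e$, then*

$$\partial h(e)=\operatorname{co}T(M_f(y)).\tag{4}$$

*Proof.* Choose an absolutely convex neighborhood $V$ of $0$ such that $|f^*-f^*(y)|\le1$ on $y+2V$. Let $y'\in y+V$ and $\lambda\ge0$. If $f(x)-\langle y',x\rangle\le\lambda-f^*(y')$, then

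$$\langle v,x\rangle\le f^*(y'+v)-f^*(y')+\lambda\le\lambda+2\qquad\forall v\in V.$$

Thus $x\in(\lambda+2)V^\circ$, which is weakly compact by the Alaoglu–Bourbaki theorem. This proves (a).

In (b), eventually $x_i\in2V^\circ$, so a subnet converges to some $x$. The pairing is jointly continuous on $Y\times2V^\circ$. Therefore $T_ix_i\to Tx$ and

$$f(x)\le\lim\,\{\langle y_i,x_i\rangle-f^*(y_i)\}=\langle y,x\rangle-f^*(y).$$

For (c), take $x\in M_f(y)$ and $x_t\in M_f(y+tv)$, with $t>0$ small. Then

$$\langle v,x\rangle\le t^{-1}\big(f^*(y+tv)-f^*(y)\big)\le\langle v,x_t\rangle,$$

and (b) gives the directional derivative. The two compact convex sets in (4) therefore have the same support function. ∎

Part (a) of the following lemma is the case $D=\Omega$ of Theorem 1, together with the exactness noted in [8, Remark 10]. Its proof follows the reduction to polytopes used there.

**Lemma 6.**

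(a) *Let $f$ be weakly lsc and epi-pointed, with $M_f(y)$ convex for all $y\in\Omega$. Then $f^{**}=\sigma\Box f$, and the inf-convolution is exact.*

(b) *If (1) holds and $y$ is an algebraic interior point of $\operatorname{dom} f^*$, then $M_{\overline f}(y)=M_{f^{**}}(y)$. In particular, $M_{\overline f}(y)$ is convex.*

*Proof.* (a) Fix $x\in\operatorname{dom} f^{**}$ and a nonempty finite set $F\subset\Omega$. Let $y$ maximize $\langle\cdot,x\rangle-f^*$ on $\operatorname{co}F$. By Lemma 5(c),

$$\max_{u\in M_f(y)}\langle v-y,u-x\rangle\ge0\qquad\forall v\in\operatorname{co}F.$$

Since $M_f(y)$ is compact and convex, the minimax theorem gives a single $u\in M_f(y)$ that works for all these $v$. Then

$$f(u)+\langle v,x-u\rangle\le f(u)+\langle y,x-u\rangle=\langle y,x\rangle-f^*(y)\le f^{**}(x)\qquad\forall v\in F.$$

Thus the weakly compact sets $\{u:f(u)+\langle v,x-u\rangle\le f^{**}(x)\}$, $v\in\Omega$, have the finite intersection property. A common point $u$ satisfies $f(u)+\sigma(x-u)\le f^{**}(x)$. The assertion follows from (2).

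(b) The inclusion $\subset$ is immediate. Let $x\in M_{f^{**}}(y)$. By (1), there are nets with $u_i+r_i\to x$ and $f(u_i)+\sigma(r_i)\to\langle y,x\rangle-f^*(y)$. Hence

$$\big[f(u_i)-\langle y,u_i\rangle+f^*(y)\big]+\big[\sigma(r_i)-\langle y,r_i\rangle\big]\to0.$$

Both brackets are nonnegative, so both tend to $0$. Given $v\in Y$, choose $t>0$ with $y\pm tv\in\operatorname{dom} f^*$. The second bracket is at least $t|\langle v,r_i\rangle|$. It follows that $r_i\to0$ and $u_i\to x$ weakly. The first bracket now shows that $x\in M_{\overline f}(y)$. ∎

The last two lemmas are consequences of Stegall's principle.

**Lemma 7.** *Let $X$ be a Banach space, let $f$ be RN-pointed, and let $h\ge f^{**}$ be proper and norm lsc. Then the set of $z\in\Omega$ for which $h-z$ has a strong minimum is a dense $G_\delta$ subset of $\Omega$.*

*Proof.* Fix $y_0\in\Omega$, take $\delta$ as in (3), and consider those $z$ with $\|z-y_0\|\le\delta$. Evaluating at one point of $\operatorname{dom}h$, we find $m$ such that $\inf(h-z)+1<m$ for all such $z$. By (3), the sets $[h-z\le m]$ all lie in a common set $C_r$.

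Take $L>m+r(\|y_0\|+\delta)$. The function $\min\{h,L\}-z$ on $C_r$ and the function $h-z$ on $X$ have the same sublevel sets at all levels up to $m$. Lemma 4(b), applied to $\min\{h,L\}-y_0$ on $C_r$, therefore proves density.

By completeness and lower semicontinuity, the set in question is $\bigcap_nU_n$, where

$$U_n:=\{z\in\Omega:\operatorname{diam}(\varepsilon\text{-}\operatorname{argmin}\{h-z\})<1/n\ \text{ for some }\varepsilon\in(0,1]\}.$$

For $y_0,z,r$ as above and $\varepsilon\in(0,1]$, the inequality $4r\|z-y_0\|\le\varepsilon$ implies

$$(\varepsilon/2)\text{-}\operatorname{argmin}\{h-z\}\subset\varepsilon\text{-}\operatorname{argmin}\{h-y_0\}.$$

Hence each $U_n$ is open. ∎

Call $x\in\operatorname{dom}g$ a *Kadec point* of a function $g$ if every net $w_i\to x$ weakly with $\limsup g(w_i)\le g(x)$ converges in norm. The following is a version for functions of the familiar weak density of points of continuity in sets with the RNP.

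**Lemma 8.** *Let $X$ be a Banach space, let $f$ be RN-pointed, and put $g:=f^{**}$. If a weakly open set $W$ meets $[g<\alpha]$, where $\alpha\in\mathbb R$, then $W\cap[g<\alpha]$ contains a Kadec point of $g$.*

*Proof.* Fix $x_0\in W\cap[g<\alpha]$ and $y_0\in\Omega$. Shrinking $W$, we may assume that $W=T^{-1}(B)$, where $B\subset\mathbb R^k$ is open and $y_0$ is one of the components of $T$. Move $x_0$ slightly towards a point of $\operatorname{dom}g$ whose image lies in $\operatorname{ri}T(\operatorname{dom}g)$. We may then also assume that $q:=Tx_0\in\operatorname{ri}T(\operatorname{dom}g)$.

By Lemma 7, there are $z_n\to y_0$ in norm such that $g+I_{[T=q]}-z_n$ has a strong minimum at some $x_n$. The sequence $(x_n)$ is bounded by (3). Since $\langle y_0,x_n-x_0\rangle=0$,

$$g(x_n)\le g(x_0)+\langle z_n-y_0,x_n-x_0\rangle.$$

Fix $n$ so large that $x:=x_n$ belongs to $W\cap[g<\alpha]$, and put $z:=z_n$.

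Choose a polytope $S\subset\operatorname{dom}g$ such that $T(S)$ is a neighborhood of $q$ in $\operatorname{aff}T(\operatorname{dom}g)$. Let $w_i\to x$ weakly with $\limsup g(w_i)\le g(x)$. We may assume that $w_i\in\operatorname{dom}g$. Since $Tw_i\to q$, there are $s_i\in S$ and nonnegative $\lambda_i\to0$ such that $Tw_i-q=\lambda_i(q-Ts_i)$.

The points $w_i':=(w_i+\lambda_is_i)/(1+\lambda_i)$ satisfy $Tw_i'=q$. By convexity, $\limsup(g-z)(w_i')\le(g-z)(x)$. Thus $w_i'\to x$ in norm, and therefore $w_i\to x$ in norm. ∎

## 3. The characterization of convexity by hollow sets.

We begin in an arbitrary dual pair. For a weakly lsc epi-pointed function $f$ and an open set $O\subset\Omega$, put

$$\kappa_f(O):=\inf\{k\ge1: M_f(y)\text{ has a nonconvex shadow in }\mathbb R^k\text{ for some }y\in O\}.$$

This number is finite as soon as $M_f(y)$ is nonconvex for some $y\in O$. Indeed, a point $x\in\operatorname{co}M_f(y)\setminus M_f(y)$ has a basic weak neighborhood disjoint from $M_f(y)$. The functionals defining that neighborhood give a map $T$ with $Tx\in\operatorname{co}T(M_f(y))\setminus T(M_f(y))$.

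**PROPOSITION 9.** *Let $f$ be weakly lsc and epi-pointed, let $O\subset\Omega$ be open, and suppose that $k:=\kappa_f(O)$ is finite. Then, for every $y\in O$, every nonconvex shadow of $M_f(y)$ in $\mathbb R^k$ is hollow of dimension $k$.*

*Proof.* Let $N:=T(M_f(y))$ be such a shadow. Put $P:=\operatorname{co}N$ and $h:=f^*(y+T^*\cdot)$, so that $P=\partial h(0)$ by (4). It suffices to show that $N$ contains the boundary of $P$ in $\mathbb R^k$. Since $N\ne P$, this also shows that $P$ has interior points.

Let $p$ be a boundary point of $P$, and choose $w_n\notin P$ with $w_n\to p$. Let $e_n$ minimize $h(e)+\frac12|e-w_n|^2$ on $\mathbb R^k$. Then

$$q_n:=w_n-e_n\in\partial h(e_n).$$

We have $e_n\ne0$, because $w_n\notin\partial h(0)$. Monotonicity of $\partial h$ gives $\langle q_n-p,e_n\rangle\ge0$, whence $|e_n|\le|w_n-p|$. Thus $e_n\to0$ and $q_n\to p$. Passing to a subsequence, we may assume that $e_n/|e_n|\to u$ and that $y_n:=y+T^*e_n\in O$.

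Let $\pi$ be the orthogonal projection of $\mathbb R^k$ onto $u^\perp$, and put $N_n:=T(M_f(y_n))$. Since $\dim u^\perp=k-1$, the minimality of $k$ implies that $\pi(N_n)$ is convex; this is trivial when $k=1$. By (4), $q_n\in\operatorname{co}N_n$. Hence there is $a_n\in N_n$ with $\pi a_n=\pi q_n$. By Lemma 5(b), a subnet of $(a_n)$ converges to some $a\in N$, and then $\pi a=\pi p$.

Now $a_n,q_n\in\partial h(e_n)$ and $p,a\in\partial h(0)$. Monotonicity yields

$$\langle a_n-p,e_n\rangle\ge0,\qquad\langle q_n-a,e_n\rangle\ge0.$$

Dividing by $|e_n|$ and taking limits, we get $\langle a-p,u\rangle=0$. Therefore $p=a\in N$. ∎

Next we show that an interior hole in a shadow persists under perturbation, after a correction in finitely many directions.

**PROPOSITION 10.** *Let $f$ be weakly lsc and epi-pointed, and let $O\subset\Omega$ be open. Suppose that $y_0\in O$, $T_0\in Y^k$, and*

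$$p\in\operatorname{int}\big(\operatorname{co}T_0(M_f(y_0))\big)\setminus T_0(M_f(y_0)).$$

*Let $\rho>0$. Then, for every $(z,T)$ in some neighborhood of $(y_0,T_0)$ in $Y\times Y^k$, there is $e\in\mathbb R^k$ with $|e|<\rho$ such that $y:=z+T^*e\in O$ and $T(M_f(y))$ is nonconvex.*

*Proof.* By Lemma 5(b), there are open neighborhoods $U\subset O$ of $y_0$ and $\mathcal T$ of $T_0$ such that $p\notin T(M_f(y))$ for all $(y,T)\in U\times\mathcal T$. Decrease $\rho$ so that $y_0+T_0^*e\in U$ whenever $|e|\le\rho$. Define

$$\Phi(z,T,e):=f^*(z+T^*e)-f^*(z)-\langle p,e\rangle.$$

By (4) and the assumption on $p$, there is $\eta>0$ such that $\Phi(y_0,T_0,e)\ge\eta|e|$ for all $e$.

By continuity and the compactness of the ball, every $(z,T)$ near $(y_0,T_0)$ satisfies

$$T\in\mathcal T,\qquad z+T^*e\in U\ \text{ for }|e|\le\rho,\qquad\Phi(z,T,e)>0\ \text{ for }|e|=\rho.$$

As $\Phi(z,T,0)=0$, the convex function $\Phi(z,T,\cdot)$ has a minimizer $e$ with $|e|<\rho$. For $y=z+T^*e$, formula (4) gives $p\in\operatorname{co}T(M_f(y))$, whereas $p\notin T(M_f(y))$. ∎

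These propositions already strengthen Theorem 1 in its own setting.

**THEOREM 11.** *Let $f$ be weakly lsc and epi-pointed, and let $D$ be a convex dense subset of $\operatorname{dom} f^*$. The following are equivalent:*

(a) *$f^{**}=\sigma_{\operatorname{dom} f^*}\Box f$.*

(b) *$M_f(y)$ is convex for every $y\in\Omega$.*

(c) *There is no $y\in D\cap\Omega$ for which $M_f(y)$ is hollow in projection.*

*Proof.* Lemma 6 shows that (a) and (b) are equivalent, and (b) clearly implies (c).

Suppose that (b) fails, and put $k:=\kappa_f(\Omega)$. Proposition 9 provides $y_0,T_0,p$ as in Proposition 10, with $O=\Omega$. Choose a simplex $\Delta=\operatorname{co}\{a_0,\dots,a_k\}\subset\mathbb R^k$ with $0$ in its interior, so small that $y_0+T_0^*a_j\in\Omega$ for all $j$. Let $\rho>0$ be such that $\Delta$ contains the ball of radius $\rho$ about $0$.

The map $(z,T)\mapsto(z+T^*a_j)_{j=0}^k$ is a linear homeomorphism of $Y^{k+1}$. By density, the neighborhood given by Proposition 10 contains a pair $(z,T)$ with $z+T^*a_j\in D$ for all $j$. Since $D$ is convex, the resulting point $y=z+T^*e$ belongs to $D\cap\Omega$.

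The set $M_f(y)$ has a nonconvex shadow in $\mathbb R^k$, and all such shadows are hollow of dimension $k$ by Proposition 9. Thus (c) fails. ∎

The next example explains the need for projections in this statement.

*Example 12.* Let $A:=\{x\in\ell^2:|x_n|=1/n\text{ for all }n\}$ and $f:=I_A$. The set $A$ is norm compact. Hence $f$ is weakly lsc and epi-pointed, with $\operatorname{dom} f^*=\ell^2$, and it is not convex. For every finitely supported $y$, the set $M_f(y)$ has infinite-dimensional affine hull, so it is not hollow. Thus "hollow in projection" cannot be replaced by "hollow" in Theorem 11(c).

From now on $X$ is a Banach space. Following the device of [8, Corollary 14], extend $f$ by $+\infty$ to $X^{**}$, and let $\hat f$ be the weak\* lsc hull of this extension. In the pair $(X^{**},X^*)$, the conjugate of $\hat f$ is $f^*$, and the Mackey topology of $X^*$ is its norm topology. Hence, if $f$ is RN-pointed, then $\hat f$ is lsc and epi-pointed for this pair, with the same set $\Omega$. For $y\in\Omega$, the set $M_{\hat f}(y)$ consists of the weak\* limits of minimizing nets of $f-y$.

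The following proposition turns a hollow shadow of a subset of $X^{**}$ into a hollow set of actual minimizers.

**PROPOSITION 13.** *Let $f$ be norm lsc and RN-pointed. Let $O\subset\Omega$ be an open set containing a point at which $M_{\hat f}$ is nonconvex. Then there is $y\in O$ such that $f-y$ is well posed and $M_f(y)=M_{\hat f}(y)$ is hollow of dimension $\kappa_{\hat f}(O)$.*

*Proof.* Put $k:=\kappa_{\hat f}(O)$ and $g:=f^{**}$. By Proposition 9, there are $y_0\in O$ and $T\in(X^*)^k$ such that $T(M_{\hat f}(y_0))$ is hollow of dimension $k$.

*Step 1: choice of $y$.* By Lemma 7 and Baire's theorem, there are points $z$ arbitrarily close to $y_0$ such that each of the countably many functions

$$g+I_{[T=q]}-z,\qquad q\in\mathbb Q^k\cap T(\operatorname{dom}g),\tag{5}$$

has a strong minimum on $X$. Take such a $z$ close enough to $y_0$. Proposition 10, applied to $\hat f$ with $T$ unchanged, gives $y=z+T^*e\in O$ for which $N:=T(M_{\hat f}(y))$ is nonconvex. By Proposition 9, $N$ is hollow of dimension $k$.

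The functional $T^*e$ is constant on each set $[T=q]$. Hence the functions (5) keep their strong minima when $z$ is replaced by $y$.

*Step 2: an affine family of minimizers of $g-y$.* Put $P:=\operatorname{co}N$, and define on $X$

$$F:=f-y+f^*(y),\qquad G:=g-y+f^*(y),$$

so that $0\le G\le F$. Every point of $M_{\hat f}(y)$ is the weak\* limit of a net along which $F\to0$. Thus, for each $\varepsilon>0$, the closure of the convex set $T([G\le\varepsilon])$ contains $N$, and hence $P$. A convex subset of $\mathbb R^k$ contains the interior of its closure, so

$$\operatorname{int}P\subset T([G\le\varepsilon])\qquad\forall\varepsilon>0.$$

It follows that, for every $q\in\mathbb Q^k\cap\operatorname{int}P$, the function $G+I_{[T=q]}$ has a strong minimum at a point $x_q\in X$, with value $0$.

Choose affinely independent points $q_0,\dots,q_k\in\mathbb Q^k\cap\operatorname{int}P$. Let $\Delta$ be their convex hull and $q$ their barycenter, which is also rational. Let $J:\mathbb R^k\to X$ be the affine map with $Jq_j=x_{q_j}$ for all $j$. Then $TJ$ is the identity, and $G\circ J=0$ on $\Delta$ by convexity. In particular, $Jq=x_q$.

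*Step 3: all approximate minimizers approach the range of $J$.* We claim that

$$\lim_{\varepsilon\downarrow0}\ \sup\{\|x-JTx\|:G(x)\le\varepsilon\}=0.\tag{6}$$

Let $(v_n)$ be a sequence with $G(v_n)\to0$. We may assume that it is bounded, by (3). Since $q\in\operatorname{int}\Delta$, there is a fixed $\lambda>0$ such that $s_n:=q-\lambda(Tv_n-q)\in\Delta$ for all $n$. Put

$$u_n:=\frac{\lambda v_n+Js_n}{1+\lambda}.$$

Then $Tu_n=q$ and $0\le G(u_n)\le G(v_n)\to0$. The minimum on $[T=q]$ is strong, so $u_n\to Jq$ in norm. On the other hand, $q=(\lambda Tv_n+s_n)/(1+\lambda)$ and $J$ is affine, so

$$u_n-Jq=\frac{\lambda}{1+\lambda}\,(v_n-JTv_n).$$

This proves (6).

*Step 4: conclusion.* A minimizing sequence of $F$ is bounded and, by (6), approaches the finite-dimensional affine space $J(\mathbb R^k)$. Hence $f-y$ is well posed.

Let $\xi\in M_{\hat f}(y)$, and choose a net $v_i\to\xi$ weak\* with $F(v_i)\to0$. Then $Tv_i\to T\xi$, and (6) gives $v_i\to JT\xi$ in norm. Therefore $\xi=JT\xi\in X$, and $F(\xi)=0$ by norm lower semicontinuity. The inclusion $M_f(y)\subset M_{\hat f}(y)$ is immediate, so

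$$M_f(y)=M_{\hat f}(y)=J(N).$$

As $J$ is affine and injective, this set is hollow of dimension $k$. ∎

We can now prove the main theorem. The midpoint argument used to return from $X^{**}$ to $X$ is standard in the study of points of continuity; compare [10].

**THEOREM 14.** *Let $X$ be a Banach space, and let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, norm lsc, and RN-pointed. The last condition holds in each of the following cases:*

- *$X$ has the RNP and $\operatorname{dom} f^*$ has nonempty norm interior;*
- *$f$ is epi-pointed.*

*Then exactly one of the following statements is true:*

(a) *$f^{**}=\overline{\sigma_{\operatorname{dom} f^*}\Box f}$.*

(b) *There is $y$ in the norm interior of $\operatorname{dom} f^*$ such that $f-y$ is well posed and $\operatorname{argmin}\{f-y\}$ is hollow.*

*If $f$ is epi-pointed, then* (a) *implies $f^{**}=\sigma_{\operatorname{dom} f^*}\Box\overline f$, with exact inf-convolution. If $\operatorname{dom} f^*=X^*$, then* (a) *means that $\overline f$ is convex.*

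*Proof.* In the first listed case $f$ is RN-pointed by definition. In the second, $\operatorname{dom} f^*$ has nonempty Mackey interior, hence nonempty norm interior. Lemma 5(a), applied to $f^{**}$, shows that the sets $C_r$ are weakly compact, so they have the RNP by Lemma 4(a).

Suppose that both (a) and (b) hold. By well-posedness, for each $\delta>0$ every minimizing net of $f-y$ eventually lies in $M_f(y)+\delta B_X$, where $B_X$ is the closed unit ball. This set is weakly closed, because $M_f(y)$ is compact. Hence $M_{\overline f}(y)=M_f(y)$. The first set is convex by Lemma 6(b), while the second is hollow, a contradiction.

Now suppose that (b) fails. By Proposition 13, $M_{\hat f}(y)$ is convex for every $y\in\Omega$. Put $g:=f^{**}$, and let $\hat g$ be the conjugate of $f^*$ on $X^{**}$. This function agrees with $g$ on $X$ and, by the Fenchel–Moreau theorem, is the weak\* lsc hull of $g$. Regard $\sigma$ as a support function on $X^{**}$. Lemma 6(a) gives $\hat g=\sigma\Box\hat f$, with exact inf-convolution.

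Let $x$ be a Kadec point of $g$, and choose $a\in X^{**}$ such that

$$g(x)=\hat f(a)+\sigma(x-a).\tag{7}$$

By (2) in the pair $(X^{**},X^*)$, we have $\hat g(2x-a)\le g(x)+\sigma(x-a)$. Choose nets in $X$ such that

$$u_i\xrightarrow{w^*}a,\quad f(u_i)\to\hat f(a),\qquad v_j\xrightarrow{w^*}2x-a,\quad g(v_j)\to\hat g(2x-a).$$

The product net $w_{ij}:=(u_i+v_j)/2$ converges weakly to $x$, and

$$\limsup g(w_{ij})\le\tfrac12\big(\hat f(a)+g(x)+\sigma(x-a)\big)=g(x).$$

Hence $w_{ij}\to x$ in norm. Since $u_i-u_{i'}=2(w_{ij}-w_{i'j})$, the net $(u_i)$ is norm Cauchy. Thus $a\in X$, and $f(a)\le\hat f(a)$ by norm lower semicontinuity.

By (7), we conclude that $(\sigma\Box f)(x)\le g(x)$ at every Kadec point $x$ of $g$. Lemma 8 then gives $\overline{\sigma\Box f}\le g$, and (a) follows from (2).

Finally, let $f$ be epi-pointed and assume (a). By Lemma 6(b), $M_{\overline f}$ has convex values on the Mackey interior of $\operatorname{dom} f^*$, so Lemma 6(a) applies to $\overline f$. If $\operatorname{dom} f^*=X^*$, then $\sigma=I_{\{0\}}$ and (a) reads $f^{**}=\overline f$. ∎

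*Remark 15.* A real-valued function on a nonreflexive Banach space is never epi-pointed. Otherwise the space would be a countable union of weakly compact sublevel sets of some $f^{**}-y$, and Baire's theorem would make it reflexive. Thus Theorem 1 applies to no real-valued function on $\ell^1$ with its weak topology. Theorem 14 applies to every proper norm lsc function on $\ell^1$ that is minorized by $\delta\|\cdot\|-c$ for some $\delta>0$ and $c\in\mathbb R$.

The following example shows that the interior condition and the bar in Theorem 14 cannot be omitted, even in Hilbert space.

*Example 16.* In $L^2(0,1)$, let

$$C:=\Big\{x\ge0:\int_0^1x=1\Big\},\qquad\ell(x):=\int_0^1t\,x(t)\,dt,\qquad f(x):=I_C(x)-\ell(x)^2.$$

This function is weakly lsc. The set $\operatorname{dom} f^*$ contains $L^\infty(0,1)$, so $\sigma=I_{\{0\}}$. Splitting a density $x\in C$ at a median represents it as the midpoint of two elements of $C$ with different values of $\ell$. Each function $f-y$ is strictly concave on the segment joining them. Hence $f$ is nonconvex and every $M_f(y)$ is empty, so both (a) and (b) fail.

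For the bar, let $A\subset\ell^2$ be the nonconvex Chebyshev set of Bardamov and Skvortsov [3, Theorem 1.1]. The function $\frac12\|\cdot\|^2+I_A$ is norm lsc and has a finite conjugate. Each of its linear perturbations has exactly one minimizer, but it is not convex.

We can now describe all the conditions on individual sets of minimizers that may replace convexity.

**COROLLARY 17.** *Let $X$ have the RNP, and let $\mathcal K$ be a family of subsets of $X$ containing all closed convex sets, including the empty set. The following are equivalent:*

(a) *Every proper weakly lsc function $f$ with $\operatorname{dom} f^*=X^*$ and $M_f(y)\in\mathcal K$ for all $y\in X^*$ is convex.*

(b) *No member of $\mathcal K$ is hollow.*

*Proof.* Theorem 14 shows that (b) implies (a). Conversely, let $H\in\mathcal K$ be hollow, and put $f:=I_H$. If $y$ is constant on $H$, then $M_f(y)=H$. Otherwise, the face of $\operatorname{co}H$ on which $y$ is maximal lies in the relative boundary of $\operatorname{co}H$, and hence in $H$. This convex face is then $M_f(y)$. Thus $f$ violates (a). ∎

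For nearest points in Hilbert space, a hollow set has only one possible shape. We count a pair of points as a sphere in a line.

**COROLLARY 18.** *Let $A$ be a norm closed subset of a Hilbert space whose weak closure is not convex. Then there is a point whose set of nearest points in $A$ is a Euclidean sphere of positive radius in a finite-dimensional affine subspace. If $A$ is weakly closed, such points are dense in the set of points having more than one nearest point.*

*Proof.* Put $f:=\frac12\|\cdot\|^2+I_A$. Then $f^*$ is finite, and $M_f(y)$ is the set of points of $A$ nearest to $y$. The set $\operatorname{dom}\overline f$ lies between $A$ and its weak closure, so $\overline f$ is not convex. By Theorem 14, some $H=M_f(y)$ is hollow.

The sphere of center $y$ and radius $\operatorname{dist}(y,A)$ meets $\operatorname{aff}H$ in a Euclidean sphere $S\supset H$. Fix $c\in\operatorname{ri}(\operatorname{co}H)$, which lies strictly inside $S$. Each ray from $c$ in $\operatorname{aff}H$ meets $S$ exactly once. It also meets the relative boundary of $\operatorname{co}H$, which is contained in $H$. Hence $H=S$.

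If $A$ is weakly closed, then $\hat f=f$. A set of nearest points with at least two elements is nonconvex, because it lies on a sphere. The density assertion follows by applying Proposition 13 to arbitrarily small neighborhoods. ∎

We finish by showing that the class of Banach spaces cannot be enlarged.

**THEOREM 19.** *For a Banach space $X$, the following are equivalent:*

(a) *$X$ has the Radon–Nikodým property.*

(b) *Every nonconvex proper weakly lsc function $f$ with $\operatorname{dom} f^*=X^*$ has a linear perturbation whose set of minimizers is hollow.*

(c) *A proper weakly lsc function $f$ with $\operatorname{dom} f^*=X^*$ is convex whenever $\operatorname{argmin}\{f-y\}$ is convex, possibly empty, for every $y\in X^*$.*

*Proof.* Theorem 14 shows that (a) implies (b), and (b) clearly implies (c).

Suppose that (a) fails. By Lemma 4(a) and (c), there are a separable closed subspace $X_0$ and a nonempty bounded weakly closed set $A\subset X_0$ containing no extreme point of $\overline{\operatorname{co}}A$. Choose a sequence $(y_n)$ in the unit ball of $X^*$ that separates the points of $X_0$, and put

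$$\theta(x):=\sum_{n\ge1}2^{-n}\langle y_n,x\rangle^2,\qquad f:=I_A-\theta.$$

The function $\theta$ is strictly convex on $X_0$, and it is bounded and weakly continuous on bounded sets. Thus $f$ is proper and weakly lsc, and $\operatorname{dom} f^*=X^*$. The set $A$ has at least two points, and the convexity inequality for $f$ fails at their midpoint.

A minimizer of $f-y$ would maximize the continuous convex function $\theta+y$ on $A$, and hence on $\overline{\operatorname{co}}A$. By strict convexity it would be an extreme point of $\overline{\operatorname{co}}A$, which is impossible. Therefore all the sets $M_f(y)$ are empty, and (c) fails. ∎
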